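\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{remark}{\textbf{Remark}}
\newcommand{\eps}{\epsilon}
\newcommand{\tour}{\operatorname{tour}}

\begin{document}
\title{\LARGE A Nearly Tight Throughput--Delay Law for Robotic Message Ferrying in Random Networks with Fewer than Two Robots per Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the smallest mean delay with which $N$ robots can ferry data between $K$ static source-sink pairs at a fraction $1-\eps$ of capacity, for $\eps$ below a constant. The nodes are uniformly random in the unit square, the flows have equal constant rates, and there is no interference or robot-to-robot relaying. At distance $x$ the link rate falls short of its maximum by $\Theta(x^\alpha)$, where $0<\alpha<3$. We show that, with high probability, every motion and transmission policy has mean delay at least a constant times
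\[
1+\big(K^{-\alpha/3}/\eps\big)^{\beta}+K^{-\alpha/2}/\eps ,
\]
where $\beta$ is the positive root of $\alpha\beta(1+\beta)=3(1-\beta)$. For $\alpha=1$ the exponent is $\beta=\sqrt7-2$. We then construct a hierarchy of tours that, given the arrival rate, attains this bound within a factor $O(\log^{10}K)$ for every fixed rational $N/K<2$. Epoch-based ferrying, by comparison, guarantees this throughput only with delay $\Omega(1/\eps)$.
\end{abstract}

\section{Introduction}

Random mobility gives a large wireless network constant throughput per flow~\cite{gt}, but with a delay that grows with the network~\cite{egmps}. Message ferries~\cite{zaz} replace random motion by planned motion. Wang, Gasparri and Krishnamachari~\cite{wgk} found the capacity region of a ferrying system in which the link rate depends on distance and robots communicate while they move. Their schedules, and their backpressure algorithm CBMF, match each robot to one node for an epoch of length $T$. The guaranteed fraction of capacity is $1-d/(vT)$, where $d$ is the network diameter and $v$ the speed. Guaranteeing a fraction $1-\eps$ in this way takes epochs, and hence delays, of order at least $d/(v\eps)$. They ask whether adaptive epochs or finer motion control can support the whole region with better delay.

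This paper determines how much any such refinement can gain in a random network. With equal arrival rates, and a rate loss of $\Theta(x^\alpha)$ at distance $x$ for some $0<\alpha<3$, the answer is given by
\begin{equation}\label{eq:phi}
\Phi=1+\left(\frac{K^{-\alpha/3}}{\eps}\right)^{\beta}+\frac{K^{-\alpha/2}}{\eps},
\end{equation}
where $\beta\in(0,1)$ solves
\begin{equation}\label{eq:beta}
\alpha\beta(1+\beta)=3(1-\beta).
\end{equation}
Theorem~\ref{thm:lower} shows that for small $\eps$ every policy has mean delay $\Omega(\Phi/v)$. Theorem~\ref{thm:upper} attains this within a polylogarithmic factor when $N/K$ is a fixed rational below $2$, using the no-interference assumption of~\cite{wgk}.

The exponent comes from a recursion. A traveling robot can avoid wasting time by serving the nodes that it passes. It must then visit their partners, which takes a longer trip. On that trip it can again serve the nodes that it passes, and so on. We show that every policy is subject to this recursion, and that all the robots can carry it out together without competing for nodes.

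The closest earlier works are~\cite{wgk}, its journal version~\cite{wgk2}, and the fine-grained algorithm of~\cite{gk}, which is proved throughput-optimal for one flow and one robot. Delay bounds for controlled relays are also known in other models. Sharma, Frazzoli and Voulgaris~\cite{sfv} bound the travel of relays that serve static nodes at constant throughput. Waisanen, Shah and Dahleh~\cite{wsd} treat messages that appear at fresh random locations and must be visited. \c{C}elik and Modiano~\cite{cm} obtain delay $\Theta(1/\eps)$ for collectors with a fixed reception radius and no delivery stage. To our knowledge, the joint dependence on $K$ and $\eps$ in the model of~\cite{wgk} has not been determined before. Our proofs borrow strip tours~\cite{few}, routing along horizontal and vertical highways~\cite{fdtt}, expander graphs~\cite{mss}, and rate-latency bounds for queues~\cite{lbt}.

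\section{Problem Formulation}

The $K$ sources and $K$ sinks are independent uniform points of the unit square. The \emph{partner} $\bar u$ of a node $u$ is the other end of its flow. There are $N\le 2K$ robots, which move in the square at speed at most $v$. As in the delay analysis of~\cite{wgk}, time is continuous and data is a fluid.

At any time a robot is in contact with at most one node, and a node with at most one robot. During a contact at distance $x$, data moves from the source to the robot, or from the robot to the sink, at rate at most $R(x)$. Contacts do not interfere, and there are no other transfers. We normalize $R_{\max}=R(0)=1$ and assume that
\begin{equation}\label{eq:rate}
c_-x^\alpha\le 1-R(x)\le c_+x^\alpha,\qquad 0\le x\le\sqrt2,
\end{equation}
for constants $c_\pm>0$ and $0<\alpha<3$. For instance, $R(x)=(1+x)^{-\eta}$ has $\alpha=1$ for every $\eta>0$, and $R(x)=1/(1+x^2)$ has $\alpha=2$.

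The total capacity is $N/2$~\cite{wgk}. Each source receives data at the constant rate
\[
\lambda=(1-\eps)N/(2K).
\]
A \emph{policy} is any measurable choice of trajectories, contacts and transfers. It may depend on the placement and on $\lambda$. Queues start empty, and $Q(t)$ is the total backlog at the sources and robots. Following Little's law, the mean delay is
\[
\bar D=\limsup_{H\to\infty}\frac1{K\lambda H}\int_0^H Q(t)\,dt .
\]
Rescaling time and data together shows that achievable delays are proportional to $1/v$, so each proof may fix a convenient speed.

We write $f\lesssim g$ for $f=O(g)$, and $f\asymp g$ for $f=\Theta(g)$. Constants may depend on $\alpha$ and $c_\pm$, and in Section~\ref{sec:upper} on $N/K$. ``With high probability'' refers to the placement, as $K\to\infty$.

\section{Delay Analysis for Arbitrary Policies}

For a finite set $U$, let $\tour(U)$ be one plus the length of a shortest path through $U$. We use the standard fact that $n$ points in a square of side $s$ lie on a path of length $O(s\sqrt n)$~\cite{few}. The first lemma says that a large set of nodes and its set of partners cannot both be easy to visit.

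\begin{lemma}\label{lem:tour}
There is a constant $c>0$ such that, with high probability, for all $n$, every set $U$ of $n$ nodes from distinct flows satisfies
\[
\tour(U)\,\tour(\bar U)\ge c\,n^{3/2}K^{-1/2}.
\]
\end{lemma}
\begin{IEEEproof}
The set $\{\sum_i|z_i|\le x\}\subset(\mathbb R^2)^{n-1}$ has volume $(2\pi x^2)^{n-1}/(2n-2)!$. So for $x\ge1$, the probability that $n$ given nodes lie on a path of length $x$ is at most
\[
n!\,\frac{(2\pi x^2)^{n-1}}{(2n-2)!}\le\left(\frac{Cx^2}{n}\right)^n
\]
for an absolute constant $C$. Let $c\le1$. If $U$ violates the claim, then $x=\lfloor\tour(U)\rfloor$ and $y=\lfloor\tour(\bar U)\rfloor$ bound the two path lengths, and $1\le xy\le cn^{3/2}K^{-1/2}\le n$. In particular $n\ge K^{1/3}$.

There are at most $(2eK/n)^n$ sets $U$ and $n^2$ pairs $(x,y)$, and the positions of $U$ and $\bar U$ are independent. A violation of size $n$ therefore has probability at most $n^2(2eC^2c^2)^n$, which is at most $2^{-n}$ for small $c$. Summing over $n\ge K^{1/3}$ finishes the proof.
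\end{IEEEproof}

Both of our bounds use the same scales. For $Z\ge1$, put $\mu=(1-\beta)/2$ and
\begin{equation}\label{eq:scales}
L_k=Z^{1-\mu^k},\quad W_k=L_k^{\beta/3},\quad T_k=ZL_kW_k^\alpha .
\end{equation}
These sequences are nondecreasing, with $L_0=W_0=1$ and $W_k\le L_k\le Z$. We have $L_{k+1}=Z^{1-\mu}L_k^\mu$, and \eqref{eq:beta} gives $1+\alpha\beta/3=1/(1-\mu)$. It follows that
\begin{equation}\label{eq:ident}
\frac{T_{k+1}}{T_k}=\frac Z{L_k},\qquad \frac{L_{k+1}^2W_k^3}{L_k}=Z^{1+\beta}.
\end{equation}
Another form of \eqref{eq:beta} is
\begin{equation}\label{eq:beta2}
1+\alpha(1+\beta)/3=1/\beta .
\end{equation}

To motivate these scales, picture a robot that makes a tour of length $L_k$ every $T_k$ time units, serving nodes spaced $wW_k$ apart. It loses a fraction $L_k(wW_k)^\alpha/T_k=w^\alpha/Z$ of its capacity. The data collected waits for the next tour in the hierarchy, which adds $T_{k+1}L_k/T_k=Z$ to the mean delay. By Lemma~\ref{lem:tour}, that next tour is long enough to reach the partners only if $Kw^3Z^{1+\beta}\gtrsim1$.

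We now turn to an arbitrary policy with finite mean delay. Take $v=1$ and fix any $D>\bar D$. An \emph{instant} is a pair $(j,t)$ of a robot and a time in $[0,H]$. In the rest of this section, $\Pr$ and $\mathbb E$ refer to a uniformly random instant. Fix a constant $\delta_*\le1/40$ with $c_-\delta_*^\alpha\le1/2$.

Let $\rho(j,t)$ be the rate at which robot $j$ actually transfers data at time $t$. For $\delta\le\delta_*$, call the instant \emph{$\delta$-lossy} if $1-\rho\ge c_-\delta^\alpha$. At any other instant $\rho>1/2$, and the robot is in contact with a node $u$ within distance $\delta$. Such an instant is \emph{$(\delta,\theta)$-good} if the robot is also within $\delta$ of $\bar u$ at some time in $[t-\theta,t+\theta]$. All remaining instants, including the lossy ones, are \emph{$(\delta,\theta)$-bad}.

\begin{lemma}\label{lem:bad}
There is a constant $C_1$ such that, for all large $H$, all $0<\delta\le\delta_*$ and all $\theta>0$,
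\[
\Pr[(\delta,\theta)\text{-bad}]\le C_1\left(\eps/\delta^\alpha+D/\theta\right).
\]
\end{lemma}
\begin{IEEEproof}
For large $H$ we have $\int_0^HQ\le DNH/2$. Since $Q$ grows at rate at most $K\lambda$, this forces $Q(H)=o(H)$, and we may assume $Q(H)\le\eps NH/2$. Delivered data has been transferred twice, so $\mathbb E\rho\ge1-2\eps$. Markov's inequality bounds the probability $p$ of a lossy instant by $2\eps/(c_-\delta^\alpha)$.

Label the data in each queue in first-in-first-out order. Data moved at a bad instant that is not lossy is of one of three kinds.
\begin{itemize}
\item It is still on board at time $H$. The amount is at most $Q(H)$.
\item It is delivered by time $H$ after more than $\theta$ time units on board. The amount is at most $DNH/(2\theta)$, and it is moved twice.
\item Its other transfer takes place at a lossy instant. The amount is at most $pNH$.
\end{itemize}
Since $\rho>1/2$ at these instants, their probability is at most $\eps+2D/\theta+2p$.
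\end{IEEEproof}

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:rate}. There are constants $c,\eps_0>0$ such that, with high probability, for all $N\le2K$ and $0<\eps\le\eps_0$, every policy has $\bar D\ge c\,\Phi/v$.
\end{theorem}
\begin{IEEEproof}
Assume the conclusion of Lemma~\ref{lem:tour}. Assume also that at most $K/25$ flows have their ends within distance $1/10$, which holds with high probability because $\pi/100<1/25$. Let $Z=AD$ for a large constant $A$. It suffices to show $Z\gtrsim\Phi$.

\emph{Step 1: robots must travel.} The short flows account for at most $NH/25$ units of transfer, so the non-lossy instants spent on them have probability at most $2/25$. For small $\eps_0$ and large $A$, the $(\delta_*,Z/20)$-bad instants have probability at most $1/5$. Call $(j,t)$ \emph{mobile} if, at some time within $Z/20$ of $t$, robot $j$ is at least $1/20$ away from its position at $t$. A good instant spent on a flow that is not short is mobile, so more than half of all instants are mobile. Since $v=1$, this gives $Z\ge1$.

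\emph{Step 2: choosing one instant.} Use the scales \eqref{eq:scales} with this $Z$, let $q=4^{1/(3-\alpha)}$, and define
\begin{gather*}
\delta_0=(A\eps Z)^{1/\alpha},\qquad \delta_k=\delta_0q^{-k}W_k,\\
\ell_k=q^{3k}L_k/220,\qquad \tau_k=2^kT_k .
\end{gather*}
The ratio $\ell_k/\delta_k$ increases to infinity. Let $k^*$ be the first index at which it exceeds $4K$. None of these quantities depends on $H$.

For each $k\le k^*$ with $\delta_k\le\delta_*$, let $B_k(j,t)$ be the amount of $(\delta_k,\tau_{k+1}/2)$-bad time of robot $j$ within $\tau_k$ of $t$. By Lemma~\ref{lem:bad}, \eqref{eq:ident} and $2q^\alpha=q^3/2$,
\begin{align*}
\mathbb EB_k&\le2C_1\left(\frac{\eps\tau_k}{\delta_k^\alpha}+\frac{2D\tau_k}{\tau_{k+1}}\right)\\
&=\frac{2C_1L_k}{A}\left((2q^\alpha)^k+1\right)\le\frac{880\,C_1}{A}\,2^{-k}\ell_k .
\end{align*}
For large $A$, the probability that $B_k>\ell_k/2$ for some such $k$ is at most $1/4$. So for large $H$ we can fix a mobile instant $(j,t)$ with $B_k\le\ell_k/2$ for all these $k$, and with $t$ farther than $\tau_{k^*+1}$ from $0$ and $H$.

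Let $X_k$ be the connected set traced by robot $j$ during $[t-\tau_k,t+\tau_k]$. Choose a largest subset of $X_k$ with pairwise distances above $10\delta_k$, and call its $\nu_k$ points \emph{centers}. The discs of radius $10\delta_k$ about the centers cover $X_k$. Hence the centers have a spanning tree of length at most $20\nu_k\delta_k$.

Since the instant is mobile, $X_0$ contains points at every distance $0,11\delta_0,22\delta_0,\dots$ up to $1/20$ from the robot's position at $t$. Therefore $\nu_0\delta_0\ge\ell_0$.

\emph{Step 3: a long trace has scattered partners.} Suppose that $k\le k^*$, $\delta_k\le\delta_*$ and $\nu_k\delta_k\ge\ell_k$. The discs of radius $\delta_k$ about the centers are disjoint, and the robot spends at least $\delta_k$ time in each during the window. Since $B_k\le\nu_k\delta_k/2$, at least half of them are occupied at some good instant. The nodes contacted at these instants lie within $2\delta_k$ of different centers, so they are distinct.

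Keeping one node per flow gives a set $U$ with
\begin{equation}\label{eq:U}
\nu_k/4\le|U|\le\min\{\nu_k,K\}.
\end{equation}
The spanning tree shows that $\tour(U)\lesssim\nu_k\delta_k$. Lemma~\ref{lem:tour} then gives
\begin{equation}\label{eq:partners}
\tour(\bar U)^2\gtrsim\frac{\nu_k}{K\delta_k^2}.
\end{equation}
Moreover, every node of $\bar U$ is within $\delta_k$ of $X_{k+1}$, because $\tau_k+\tau_{k+1}/2\le\tau_{k+1}$.

If $\delta_0\le\delta_*$, apply \eqref{eq:partners} with $k=0$. Since $\tour(\bar U)^2\lesssim\nu_0$, we get $\delta_0\gtrsim K^{-1/2}$. This is trivially true if $\delta_0>\delta_*$. Hence $Z\gtrsim K^{-\alpha/2}/\eps$.

\emph{Step 4: the recursion.} Suppose that $K\delta_0^3Z^{1+\beta}<c_1$ for a small constant $c_1$. Then $\delta_k\le\delta_0Z^{\beta/3}\le\delta_*$ for all $k$. We claim that $\nu_k\delta_k\ge\ell_k$ for all $k\le k^*$.

Assume that this holds for some $k<k^*$ and fails for $k+1$, and take $U$ from Step 3. Since $\delta_k\le q\delta_{k+1}$, each node of $\bar U$ is within $O(\delta_{k+1})$ of a center of $X_{k+1}$. Traverse the spanning tree of these centers, and visit the nodes near each center by a local tour. By the Cauchy--Schwarz inequality,
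\begin{align*}
\tour(\bar U)&\lesssim1+\delta_{k+1}\left(\nu_{k+1}+\sqrt{\nu_k\nu_{k+1}}\right)\\
&\lesssim\ell_{k+1}+\sqrt{\nu_k\ell_{k+1}\delta_{k+1}} .
\end{align*}
Combine this with \eqref{eq:partners}, divide by $\nu_k\ge\ell_k/\delta_k$, and recall that $\delta_k/\ell_k$ decreases:
\[
\frac1{K\delta_k^2}\lesssim\ell_{k+1}^2\left(\frac{\delta_k}{\ell_k}+\frac{\delta_{k+1}}{\ell_{k+1}}\right)\le\frac{2\ell_{k+1}^2\delta_k}{\ell_k}.
\]
By \eqref{eq:ident}, this says
\[
1\lesssim K\delta_k^3\ell_{k+1}^2/\ell_k=q^6K\delta_0^3Z^{1+\beta}/220,
\]
with a constant independent of $k$. That is false for small $c_1$, which proves the claim.

At $k=k^*$ the claim gives $\nu_k>4K$, contrary to \eqref{eq:U}. So $K\delta_0^3Z^{1+\beta}\ge c_1$. By \eqref{eq:beta2}, this means $Z^{1/\beta}\gtrsim K^{-\alpha/3}/\eps$. We have now bounded $Z$ below by each term of $\Phi$.
\end{IEEEproof}

\subsection{An Example}

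Let $R(x)=(1+x)^{-2}$, so that $\alpha=1$ and $\beta=\sqrt7-2\approx0.646$. For $\eps=K^{-\kappa}$,
\[
\Phi\asymp\begin{cases}
1,&0<\kappa\le\frac13,\\[2pt]
K^{(\sqrt7-2)(\kappa-1/3)},&\frac13\le\kappa\le\frac{7+\sqrt7}{12},\\[2pt]
K^{\kappa-1/2},&\kappa\ge\frac{7+\sqrt7}{12}.
\end{cases}
\]
Bounded delay thus costs at least a fraction of order $K^{-1/3}$ of the capacity. At that gap the guarantee of~\cite{wgk} needs epochs of order $K^{1/3}$. The policy of the next section has polylogarithmic delay there, for example with $N=K$.

\section{Hierarchical Ferrying}\label{sec:upper}

Any rational in $(0,2)$ can be written as $2S/G$ with integers $S\ge1$ and $G\ge S+4$. Fix such $S$ and $G$, let $K$ be a large multiple of $G$, and let $N=2SK/G$. Take $v=2$ and $0<\eps\le1/2$.

Each robot will spend most of its time at the ends of a few flows. It travels between them along shared lines, collecting data from \emph{helper} flows on the way, and it delivers this data on rarer and longer tours.

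Let $Z$ be the largest power of two not exceeding $\min\{\Phi,K^{1/(2+2\beta)}\}$, and use the scales \eqref{eq:scales}. Put
\begin{gather*}
h=\lceil\log_2K\rceil,\qquad J=2h,\qquad P=h^{10}\Phi,\\
w=(KZ^{1+\beta})^{-1/3},\qquad w_k=wW_k .
\end{gather*}
Then $K^{-1/2}\le w\le w_k\le K^{-1/3}$, and
\begin{equation}\label{eq:w}
Kw_k^3L_{k+1}^2=L_k,\qquad w^\alpha\lesssim\eps\Phi .
\end{equation}
The equality is \eqref{eq:ident}. For the inequality, either $w\asymp K^{-1/2}$ and we use the third term of $\Phi$, or $Z\asymp\Phi$ and \eqref{eq:beta2} gives $w^\alpha/\Phi\asymp K^{-\alpha/3}\Phi^{-1/\beta}\le\eps$.

Level $k$ will be repeated with period $P_k$, where $P_0=P$, $P_{k+1}=r_kP_k$ and $r_k=2\lceil Z/L_k\rceil$. Thus $P_1=2ZP$, and \eqref{eq:ident} gives
\begin{equation}\label{eq:P}
P_k\ge2^kPL_kW_k^\alpha,\qquad r_kL_k\le4Z .
\end{equation}

\subsection{Lines and Tracks}

Divide the flows by index into $G$ equal \emph{classes}. Each class has $m=\lceil Kw\rceil$ vertical and $m$ horizontal \emph{lines}. Divide each class by index into $2J$ nearly equal \emph{pools}, one for each direction and each level $0\le k<J$. We describe the vertical lines of one class; for horizontal lines, exchange the coordinates.

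Line $i$ has as its \emph{spine} the vertical segment across the square at abscissa $(i-\frac12)/m$. Its \emph{group} is $i\bmod Z$. Note that $m\ge Z$. At level $k$, cut the square into square \emph{cells} of side $s_k$, and also into $M_k$ equal horizontal \emph{strips}, where
\[
s_k=\frac1{\lfloor1/(h^3w_k)\rfloor},\qquad M_k=\lceil Kw_k^2\rceil .
\]
Let $n_k=\lceil L_k/s_k\rceil$. Each line has a \emph{track} at each level $0,\dots,J$. A track is a tree, toured by a closed walk that uses every edge twice. Track $0$ is the spine. Given track $k<J$, the line proceeds as follows.

\begin{enumerate}
\item It divides the closed walk into $n_k$ \emph{arcs} of equal length $a_k$, and picks a level-$k$ strip uniformly at random.
\item For each arc it takes two \emph{level-$k$ helpers} from the level-$k$ pool. Their sources must lie in the cell where the arc starts, and their sinks in the chosen strip.
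\item It cuts the strip into $\lceil L_{k+1}\rceil$ horizontal bands of equal height $d_{k+1}$, and draws a horizontal \emph{tooth} across each band at a uniformly random height. It joins each of the $2n_k$ sinks to the tooth of its band by a vertical \emph{spur}. The spine, teeth and spurs form track $k+1$.
\end{enumerate}

By \eqref{eq:w}, for $k\ge1$,
\begin{equation}\label{eq:d}
\begin{gathered}
d_k\asymp\frac1{M_{k-1}L_k}\asymp\frac{w_{k-1}L_k}{L_{k-1}}\ge w_k,\\
n_{k-1}d_k\asymp L_k/h^3 .
\end{gathered}
\end{equation}
So track $k$ has length between $L_k$ and $O(L_k)$, and $s_k\le a_k\lesssim s_k$. Since $W_k\le L_k\le P_k/P$,
\begin{equation}\label{eq:a}
a_k\lesssim h^3wP_k/P .
\end{equation}

\begin{lemma}\label{lem:tracks}
With probability $1-O(1/K)$, the helpers can be chosen so that:
\begin{itemize}
\item[(a)] all level-$0$ helpers are distinct, and at each higher level the helpers within one group are distinct;
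\item[(b)] each arc of level $k\ge1$ passes $O(h^3)$ sinks of its line's level-$(k-1)$ helpers;
\item[(c)] each line is the nearest one of its class and direction for $O(1/w)$ nodes.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Part (c) is a Chernoff bound, since $2K/m\asymp1/w\ge K^{1/3}$.

Call a pair of a cell and a strip a \emph{box}. A flow of the level-$k$ pool has its source in the cell and its sink in the strip with probability $s_k^2/M_k\gtrsim h^6/K$. A pool has $\Omega(K/h)$ flows. By a Chernoff bound, every box contains $\Omega(h^5)$ flows, except with probability $O(K^{-2})$. We show that the demand on a box is only $O(h^4)$.

Condition on the box of every flow. Level by level, let the lines take flows from each box in index order, starting afresh for each group when $k\ge1$. If a box runs out, supply fictitious flows with independent uniform sinks in the strip. No flow is taken twice within a group, and no choice depends on where the sink lies inside its strip. So the sinks taken by a group are independent and uniform in their strips, and the tracks of its lines are independent.

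Fix a level $1\le k<J$, a line and a cell. Let $Y$ be the length of track $k$ inside the square of side $3s_k$ centered on the cell. An arc that starts in the cell stays in this square for a length $s_k$. Hence at most $2Y/s_k$ arcs start in the cell.

By \eqref{eq:d}, the square meets $O(1+s_k/d_k)=O(h^3)$ teeth. A spur that meets it comes from a sink in a fixed rectangle with sides $3s_k$ and $3s_k+2d_k$. Given the level-$(k-1)$ strip, the number of these sinks is binomial with mean
\[
O\big(n_{k-1}M_{k-1}s_k(s_k+d_k)\big)=O(h^3),
\]
again by \eqref{eq:d}. Except with probability $K^{-10}$, the number is $O(h^3)$ and so $Y\lesssim h^3s_k$. This also gives (b), since an arc meets $O(1)$ cells.

Now average over that strip. The teeth contribute $O(s_k^2L_k)$ to $\mathbb EY$. Each sink is uniform in the unit square, so its spur contributes $O(s_k(s_k+d_k)\min\{s_k,d_k\})=O(s_k^2d_k)$. All spurs together thus contribute $O(s_k^2L_k)$. The spine adds at most $3s_k$, and only if it meets the square. A group has $O(Kw/Z)$ lines, with spines $Z/m$ apart. The expected number of its arcs that start in the cell is therefore
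\[
O\big(1+(Kw/Z)s_kL_k\big)=O(h^3M_k).
\]

A line picks its level-$k$ strip independently of track $k$. The demand of a group on a box is thus a sum of independent terms, one per line, with total mean $O(h^3)$. Truncate each term at the bound $O(h^3)$ found above. A Chernoff bound shows that the sum is $O(h^4)$, except with probability $K^{-10}$.

At level $0$, each line has $O(1)$ arcs starting in a cell, and all $m$ lines together have $O(1+ms_0)=O(h^3M_0)$. The same bound therefore holds for their joint demand. There are $O(hK^2)$ events in all. By a union bound, no box runs out.
\end{IEEEproof}

\subsection{Rides and Laps}

A \emph{ride} on a line takes a robot from the start $x$ of one level-$0$ arc to the start $y$ of another. It has three runs along the closed walk: from $x$ to $y$ at speed $1$, onward to $x$ at speed $1/2$, and again to $y$ at speed $1$. If $x=y$, it is one slow circuit. Every ride lasts $4$ time units and spends exactly $2a_0$ on each arc.

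During a ride the robot loads from the two helpers of its current arc, following a global clock of period $a_0$. In the first half of each clock period, fast robots use the first helper and slow robots use the second. In the other half they do the opposite. So every helper receives contact time $a_0$ per ride, and a fast and a slow robot never want the same source.

A \emph{lap} of level $k$, for $1\le k\le J$, is one circuit of track $k$ at speed $1/2$, starting anywhere on the spine. At one fixed passage of each level-$(k-1)$ helper's sink, the robot stops for time $r_{k-1}a_{k-1}$ and unloads. While moving, it loads from one helper on the first half of each arc and from the other on the second half. Each level-$k$ helper thus receives time $a_k$. At level $J$ the robot is idle while moving. By \eqref{eq:P}, a lap lasts between $4$ and $O(Z)$ time units.

A ride or lap can be made to begin and end at any points within $O(s_0)$ of its nominal ends. To do so, add to the trajectory the linear interpolation of the two displacements, and project onto the square. The speed stays below $2$. Every contact with a level-$k$ helper is then at distance $O(s_k)$, and has rate at least $1-C_2s_k^\alpha$ for a constant $C_2$.

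\subsection{The Timetable}

For every $n$ there are permutations $\pi_0,\pi_1,\pi_2$ of $\{1,\dots,n\}$ whose union, as a $3$-regular bipartite multigraph, has second eigenvalue at most $2\sqrt2$~\cite{mss}. Consequently, a set $X$ of at most half of its vertices has $\Omega(|X|)$ outgoing edges. Take $n=K/G$, and number the flows of each class from $1$ to $n$.

Label the robots by triples $(\sigma,b,i)$ with $0\le\sigma<S$, $b\in\{0,1\}$ and $1\le i\le n$. A period $P$ consists of $6G$ \emph{phases} of nominal length $F=P/(6G)$. Write a phase number as $p=(2l+c)G+e$, with $l\in\{0,1,2\}$, $c\in\{0,1\}$ and $0\le e<G$. For robot $(\sigma,b,i)$, phase $p$ nominally starts at
\[
\big(p+\sigma(1+1/S)\big)F .
\]
In this phase the robot \emph{stays} at flow $\pi_l(i)$ of class $e$: at its source if $b=c$, and at its sink otherwise. The phase ends with a trip to the next stay.

Robots with the same $\sigma$ stay at different nodes in any one phase. Modulo $GF$, the nominal stays in class $e$ fill $S$ intervals inside $[eF,(e+S+1)F]$, separated by gaps $F/S$. Since $G\ge S+4$, class $e$ has no nominal stay during $[(e-3)F,eF]$. So for each nominal phase boundary we can fix a class that has no nominal stay within time $F$ of it.

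The trip at that boundary uses the lines of that class. A trip from $u$ to $u'$ has two rides. The first follows the vertical line nearest to $u$, up to its crossing with the horizontal line nearest to $u'$. The second follows that horizontal line to $u'$. The displacements needed are $O(s_0)$, because $1/m\le w$. By Lemma~\ref{lem:tracks}(c), each line carries $O(1/w)$ rides per period.

For each ride in its period and each $1\le k\le J$, a robot makes one level-$k$ lap of that line every $P_k$ time units. The lap interrupts the adjacent stay. It leaves from and returns to $u$ for the first ride of a trip, and $u'$ for the second.

It remains to fix the exact lengths and times. Give each triple of a ride, a level $k<J$ and a level-$k$ helper of its line a \emph{helper stream} of rate
\[
(1-C_2s_k^\alpha)\,a_k/P_k .
\]
Each robot also has $3G$ \emph{main streams}, one for each pair $(l,e)$, served by the two corresponding stays. If a main stream has rate $x$, each of its stays is given length $xP$ plus the average time per period taken by the laps that interrupt it.

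\begin{lemma}\label{lem:balance}
The main streams can be given rates $(1+o(1))/(6G)$ so that each robot's phases have total length exactly $P$, and each flow's streams have total rate at least $\lambda$.
\end{lemma}
\begin{IEEEproof}
Let $y_j$ be the fraction of time that robot $j$ spends on rides and laps. Let $z_f$ be the total rate of the helper streams of flow $f$. Neither depends on the rates being chosen. We have $y_j\lesssim1/P+\sum_{k\ge1}Z/P_k\lesssim1/P$. A flow helps at most $Z$ lines, so \eqref{eq:a} gives $z_f\lesssim h^3Z/P=o(1)$.

A helper stream uses a fraction $a_k/P_k$ of its robot's time at each end. By \eqref{eq:P}, \eqref{eq:w} and $2^{-J}\le w^\alpha$,
\begin{align*}
0\le\sum_jy_j-2\sum_fz_f&\lesssim N\Big(\sum_{k<J}\frac{L_ks_k^\alpha}{P_k}+\frac{L_J}{P_J}\Big)\\
&\lesssim Nh^9w^\alpha/P\lesssim N\eps/h .
\end{align*}
Define $\lambda'$ by $2K\lambda'=N-\sum_jy_j+2\sum_fz_f$. For large $K$ we have $\lambda'\ge\lambda$, and $\lambda'=S/G-o(1)$.

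View the main streams as edges between robots and flows. We need edge weights that sum to $(1-y_j)/2$ at robot $j$ and to $\lambda'-z_f$ at flow $f$. The totals on the two sides agree, and the uniform weights $1/(6G)$ miss each target by $o(1)$.

Robots with the same index $i$ have the same neighbors, and so do flows with the same number. Move each vertex's error to one representative of its family, by making opposite changes on two edges to a common neighbor. The representatives span a copy of the expander, and their errors are still uniformly $o(1)$.

Regard these errors as supplies at robots and demands at flows. The net supply of any vertex set is $o(1)$ times the size of the smaller side of its cut, and hence $o(1)$ times the number of cut edges. By the max-flow min-cut theorem, signed changes of $o(1)$ per edge remove all the errors.
\end{IEEEproof}

\begin{lemma}\label{lem:conflict}
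The phases and laps can be timed so that no node is in contact with two robots at once.
\end{lemma}
\begin{IEEEproof}
We first make an observation about cyclic timetables. Suppose that one has duration $\Lambda$, and that the contacts with any one node lie in a cyclic interval of length $\gamma$. Let two robots follow it for at most one cycle each, from given entry points. They conflict only if their start times differ by at most $\Lambda$ and their positions in the cycle differ by at most $\gamma$. This excludes a set of measure $O(\gamma)$ for the difference of their start times.

\emph{Rides.} One robot at a time, delay the robot's whole periodic timetable by an offset in $[0,F/(4S)]$. Each of its $O(1)$ rides shares a line with $O(1/w)$ others. Only runs of equal speed can conflict, and for them $\gamma\le2a_0$. The excluded offsets have measure $O(a_0/w)=O(h^3)=o(F)$, so a valid offset exists.

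\emph{Stays.} Every phase has length $(1+o(1))F$. Each phase boundary is therefore within $F/(4S)+o(F)<F/(2S)$ of its nominal time. So stays do not conflict with each other. Also, the class used by a trip has no stay within $F/2$ of the trip's nominal boundary.

\emph{Laps.} Choose the start times one at a time, modulo $P_k$ for a lap of level $k$. Require the lap to lie in its stay, within $F/10$ of its trip. Then the lap, like the trip, is within $F/2$ of the nominal boundary and conflicts with no stay. Require also that it lie in an interval $[iP,(i+1)P)$ whose index $i$ is congruent modulo $Z$ to the group of the line. This is consistent because $ZP$ divides $P_k$. Finally, require it to avoid the robot's other laps modulo $P$, which removes only $O(hZ)=o(F)$ from each window. The remaining start times have measure $\Omega(P_k/Z)$.

By Lemma~\ref{lem:tracks}(b), a contact with a source is interrupted by $O(h^3)$ stops. So \eqref{eq:a} lets us take $\gamma\lesssim h^6wP_k/P$ for a level-$k$ lap. The $O(1/w)$ other laps of the same line and level exclude start times of measure $O(h^6P_k/P)=o(P_k/Z)$. A valid start time therefore exists.

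No other conflict is possible. A level-$0$ source is used as a helper only by the rides of one line. Any other helper node is used only by laps of one level, on at most one line per group, and different groups make their laps in different periods.
\end{IEEEproof}

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:rate}. Fix integers $S\ge1$ and $G\ge S+4$, let $K\to\infty$ through multiples of $G$, and let $N=2SK/G$. With high probability, for every $0<\eps\le1/2$ there is a policy with
\[
\bar D\lesssim(\log K)^{10}\,\Phi/v .
\]
\end{theorem}
\begin{IEEEproof}
The tracks depend on $\eps$ only through $Z$, which takes $O(h)$ values. So with high probability Lemma~\ref{lem:tracks} applies for all $\eps$ at once. Use the schedule of Lemmas~\ref{lem:balance} and~\ref{lem:conflict}. Split the arrivals of each flow among its streams in proportion to their rates, and keep separate queues for each stream.

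Consider a stream of rate $x$, whose input rate is $x'\le x$. Suppose that in every interval of length $t$ it is offered at least $x(t-\theta)$ units of loading, and at least as much unloading. Looking back to the last time the source queue was empty shows that at least $x'(t-\theta)$ has been loaded by time $t$. The same argument for the robot's queue shows that at least $x'(t-2\theta)$ has been delivered. The stream's backlog is thus at most $2x\theta$. This is the usual rate-latency bound~\cite{lbt}.

A main stream is served at distance $0$. Its stays have period $P$, and each is interrupted by $O(h)$ periodic laps of duration $O(Z)$, whose average time was added to the stay. It therefore has $\theta\lesssim P+hZ\lesssim P$.

A level-$k$ helper stream is loaded for time $a_k$ every $P_k$, and unloaded for time $r_ka_k$ every $P_{k+1}$. It has $\theta\lesssim P_{k+1}$. The level-$k$ streams of one robot have total rate $O(L_k/P_k)$. By \eqref{eq:P}, at all times
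\[
Q(t)\lesssim NP+N\sum_{k<J}r_kL_k\lesssim N(P+hZ)\lesssim NP .
\]
Since $K\lambda\ge N/4$, the mean delay is $O(P)$.
\end{IEEEproof}

\begin{remark}
Theorem~\ref{thm:lower} covers CBMF, adaptive epochs and fine-grained motion control, and it remains true if interference lowers the link rates. Theorem~\ref{thm:upper} does rely on the absence of interference and on knowledge of $\lambda$. Its gain is asymptotic, and we have not optimized the power of the logarithm.
\end{remark}

\section{Conclusions}

For random networks with equal rates, a link satisfying \eqref{eq:rate}, and a fixed rational $N/K<2$, the least mean delay near capacity is $\Phi/v$ up to a polylogarithmic factor. Finer control cannot remove the $1/\eps$ growth of delay in a given large random network. It can, however, reduce the coefficient of $1/\eps$ to about $K^{-\alpha/2}$, and keep the delay polylogarithmic until the gap is about $K^{-\alpha/3}$. Several questions remain. At $N=2K$ the lower bound holds, but our construction needs idle nodes and does not apply. We have not treated $\alpha\ge3$ or closed the logarithmic gap. Finally, it is open whether a queue-based rule in the spirit of CBMF can find the hierarchy of tours without knowing the arrival rates.

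\end{document}
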